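# Uniform Denseness of a Class of Normalized Random Measures: the Optimal Rate and its Exact Constant

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Trippa & Favaro showed that every homogeneous normalized random measure with independent increments is a limit of priors from a class $\mathcal C$, whose Lévy densities are $s^{-1}e^{-\tau s}$ times a polynomial with non-negative coefficients. We prove that the approximation is uniform over all such measures with a given non-atomic base distribution, when the error is the total variation distance between the laws of $n$ observations. With polynomials of degree at most $\gamma$, the worst-case error is $\min\{1,\log n/\log\gamma\}$ up to absolute constants, for all $n\ge3$ and $\gamma\ge2$. For fixed $n\ge 3$ it is asymptotic to $c_n/\log\gamma$, where $c_n$ solves a minimal energy problem, $c_3=6$ and $c_n\sim2\log n$. For the stronger distance between the random measures themselves, we bound the error for each prior and show that uniformity fails. We also give an exact predictive sampler for $\mathcal C$, with an explicit bound on its expected cost in real arithmetic.

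*Key words:* Bayesian non-parametrics, completely random measures, exact sampling, minimal energy, normalized random measures with independent increments, rates of approximation, species sampling problems

## 1. Introduction

Normalizing a completely random measure (CRM; Kingman, 1967) is a standard way of extending the Dirichlet process of Ferguson (1973). The resulting normalized random measures with independent increments (NRMIs) were introduced by Regazzini *et al.* (2003), and their posterior distributions were described by James *et al.* (2009). They are natural priors for species sampling problems, where $X_1,X_2,\dots$ are independent draws from a discrete random distribution $\tilde p$ and ties identify individuals of the same species.

Trippa & Favaro (2012) singled out the class $\mathcal C$ of homogeneous NRMIs whose jumps have intensity

$$\rho(ds)=\sum_{i=0}^{\gamma}\beta_i s^{i-1}e^{-\tau s}\,ds,\qquad \tau,\beta_0>0,\quad \beta_1,\dots,\beta_\gamma\ge0. \tag{1}$$

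They proved that $\mathcal C$ is dense (their proposition 2): for every homogeneous NRMI $\tilde p$ there are $\tilde p_i\in\mathcal C$ such that $\sup_A|\tilde p(A)-\tilde p_i(A)|\to0$ in probability. They also sampled the predictive distributions of $\mathcal C$ exactly, by coupling from the past. Together these results suggest replacing a given prior by a member of $\mathcal C$. The denseness theorem, however, does not say how large the degree $\gamma$ must be, how it must grow with the sample size, or whether one degree can serve all priors.

Later work on approximating CRMs and NRMIs has concentrated on measures with finitely many atoms; see Argiento *et al.* (2016), Campbell *et al.* (2019), Lee *et al.* (2023) and Nguyen *et al.* (2024). We take from this literature the use of total variation between the laws of the observations. Mixtures of the Gamma kernels in (1) are classical approximants of probability densities (Dalal & Hall, 1983), and Nguyen (2026) gives rates under Hölder conditions. Those results do not apply to an arbitrary Lévy measure, which has infinite mass, may be singular, and may be spread over any number of scales. We know of no earlier rate, upper or lower, for the class $\mathcal C$.

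In this article we determine the worst-case error $\Delta(n,\gamma)$, in total variation for $n$ observations, of the best approximation of a homogeneous NRMI by a prior of the form (1). The base distribution is non-atomic, and no regularity or tail condition is placed on the Lévy measure. We prove that, for an absolute constant $C$,

$$\frac1{400}\min\Big\{1,\frac{\log n}{\log\gamma}\Big\}\le\Delta(n,\gamma)\le C\min\Big\{1,\frac{\log n}{\log\gamma}\Big\}\qquad(n\ge3,\ \gamma\ge2),$$

and we identify the limit of $\Delta(n,\gamma)\log\gamma$ for every fixed $n\geq 3$. A single approximant attains the upper bound for all $n$. The same approximant gives the denseness theorem of Trippa & Favaro with an explicit error bound.

The degree needed for accuracy $\varepsilon$ is therefore exponential in $1/\varepsilon$ in the worst case. We show that the approximant can nevertheless be chosen so that, once its coefficients are given, predictive sampling takes polynomially many real operations.

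Section 2 collects the facts on NRMIs that we use. Section 3 contains the constructions and the approximation theorems, and section 4 the sampling scheme. Proofs are deferred to the Appendix.

## 2. Homogeneous NRMIs

Fix a non-atomic probability measure $\alpha_0$ on a Polish space $\mathbb X$. Let $\rho$ be a measure on $(0,\infty)$ with infinite total mass and

$$Y(\rho):=\int\min(1,s)\,\rho(ds)<\infty .$$

Let $(S_j)$ be a Poisson process with intensity $\rho$ and, independently, let $(Z_j)$ be i.i.d. from $\alpha_0$. Put $\tilde\mu=\sum_jS_j\delta_{Z_j}$, $T=\sum_jS_j$ and $P_j=S_j/T$. Then $\tilde p=\tilde\mu/T$ is the homogeneous NRMI with Lévy measure $\rho$, and $\mathcal H$ denotes the class of all these NRMIs. The usual total mass parameter is absorbed into $\rho$. Multiplying all jumps by a constant leaves $\tilde p$ unchanged, so $Y(\rho)$ can be given any positive value.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and let $d_n(\tilde p,\tilde q)$ be this distance between the laws of $X^{(1,n)}=(X_1,\dots,X_n)$ under two priors. The ties in the sample induce a partition of $\{1,\dots,n\}$ into $K_n$ subsets, and given the partition the distinct values are i.i.d. from $\alpha_0$. Hence $d_n$ is also the distance between the laws of the two partitions. We use two elementary bounds, valid respectively for any coupling of $\tilde p,\tilde q$ and for any non-zero finite measures $\mu,\mu'$:

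$$d_n(\tilde p,\tilde q)\le\mathbb E\min\{1,n\|\tilde p-\tilde q\|\},\qquad \Big\|\frac{\mu}{\mu(\mathbb X)}-\frac{\mu'}{\mu'(\mathbb X)}\Big\|\le\frac{|\mu-\mu'|(\mathbb X)}{\mu(\mathbb X)}. \tag{2}$$

Let $\Psi(u)=\int(1-e^{-us})\rho(ds)$ and $\kappa_m(u)=\int s^me^{-us}\rho(ds)$. The following facts are from James *et al.* (2009). A given partition with frequencies $n_1,\dots,n_k$ has probability

$$\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\Psi(u)}\prod_{j=1}^k\kappa_{n_j}(u)\,du. \tag{3}$$

Let $U_n=G_n/T$, where $G_n$ is an independent Gamma variable with shape $n$ and rate 1. The conditional density of $U_n$ given the sample is proportional to the integrand in (3). Given also $U_n=u$, the measure $\tilde\mu$ is the sum of a CRM with Lévy measure $e^{-us}\rho(ds)$ and of jumps at the observed species $X_j^*$ with laws proportional to $s^{n_j}e^{-us}\rho(ds)$. All these components are independent.

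## 3. Approximation by the class $\mathcal C$

Let $\mathcal C_\gamma\subset\mathcal H$ consist of the NRMIs with Lévy measure (1). The parameters $\tau$ and $\beta_i$ are subject to no further restriction. It is convenient to use the scale-free coefficients

$$b_0=\beta_0,\qquad b_i=\beta_i\Gamma(i)\tau^{-i}\quad(1\le i\le\gamma),\qquad\Lambda=\sum_{i=0}^\gamma b_i .$$

The CRM defined by (1) is a Gamma CRM plus, for each $i\ge1$, a Poisson$(b_i)$ number of Gamma jumps of shape $i$ and rate $\tau$. As Trippa & Favaro observe, given the shapes and locations of these jumps, the NRMI is a Dirichlet process with parameter $b_0\alpha_0+H$, where $H$ puts mass $i$ at each jump of shape $i$.

For $\tilde p\in\mathcal H$ and $t>0$ define

$$\omega_{\tilde p}(t)=\mathbb E\sum_j\min\big\{P_j,\sqrt{P_j/t}\big\}.$$

By dominated convergence, $\omega_{\tilde p}(t)\to0$ as $t\to\infty$. Throughout, $C$ denotes an absolute constant whose value may change.

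### 3.1. Uniform denseness of $\mathcal C$

The approximation has two steps. The first applies when the jumps are bounded. Given $\tilde\mu$, draw independent $N_j\sim\text{Poisson}(\tau S_j)$. Replace $S_j$ by a Gamma variable $S'_j$ with shape $N_j$ and rate $\tau$, with $S_j'=0$ if $N_j=0$. This is the transition mechanism of the branching diffusion of Feller (1951). Let $\tilde\mu_0$ be an independent CRM with Lévy density $s^{-1}e^{-\tau s}$, and let $\tilde q$ be the normalization of

$$\tilde\mu_0+\sum_j\mathbb 1(N_j\le\gamma)\,S'_j\,\delta_{Z_j}. \tag{4}$$

**Proposition 1.** *Let $\rho$ be concentrated on $(0,s_*]$, with $s_*\ge1$, and let $\gamma\ge e^2\tau s_*$. Put $Y=Y(\rho)$ and $\delta=e^{1-Y/2}+Ye^{-\gamma}$. Then $\tilde q\in\mathcal C_\gamma$, with $b_0=1$ and $\Lambda\le1+\Psi(\tau)$, and for all $n\ge1$*

$$d_n(\tilde p,\tilde q)\le\delta+\frac{n^2}\tau,\qquad\mathbb E\|\tilde p-\tilde q\|\le\delta+\frac1\tau+2\omega_{\tilde p}(\tau).$$

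The second step reduces an arbitrary Lévy measure to this case. Truncation cannot do so uniformly, because the logarithm of the largest jump can be arbitrarily dispersed. Instead we contract the logarithmic scale where jumps are sparse and preserve it where they are dense.

Fix $\ell\ge1$. Add to $\rho$ a measure of mass $1/\ell$ with a positive density; this changes $\tilde p$ with probability at most $1/\ell$. Then rescale so that $Y(\rho)=\ell$. The function

$$x(y)=\log\inf\{s>0:\rho((s,\infty))\le y\},\qquad y>0,$$

is continuous and non-increasing from $+\infty$ to $-\infty$. The jumps can be represented as $e^{x(V_j)}$, where $V_1<V_2<\cdots$ is a unit rate Poisson process (Ferguson & Klass, 1972). Define two non-atomic measures on $(0,\infty)$ by

$$\xi((a,b))=x(a)-x(b),\qquad\zeta(dy)=\tfrac12\ell e^{-y/2}\,dy .$$

Let $O$ be the union of the open intervals $I\subset(0,\infty)$ with $\xi(I)<\zeta(I)$, and choose $y_1$ with $x(y_1)=\ell$. Let $\xi'$ equal $\zeta$ on $(0,y_1)\setminus O$ and $\xi$ elsewhere. Set

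$$x'(y)=\ell+\xi'((y,y_1))\quad(y<y_1),\qquad x'(y)=x(y)\quad(y\ge y_1).$$

Let $\tilde p'$ be the NRMI with jumps $e^{x'(V_j)}$ at the original locations, and let $\rho'$ be its Lévy measure.

**Proposition 2.** *For every $\tilde p\in\mathcal H$ and $\ell\ge1$, the measure $\rho'$ is concentrated on $(0,e^{3\ell}]$, $Y(\rho')=\ell$, and*

$$\mathbb E\min\{1,n\|\tilde p-\tilde p'\|\}\le C\,\frac{1+\log n}{\ell}\qquad\text{for all }n\ge1 .$$

Applying the first step to $\tilde p'$ gives the following theorem.

**Theorem 1.** *For every $\tilde p\in\mathcal H$ and $\gamma\ge2$ there is $\tilde q_\gamma\in\mathcal C_\gamma$, coupled with $\tilde p$, such that*

$$d_n(\tilde p,\tilde q_\gamma)\le C\,\frac{\log n}{\log\gamma}\qquad\text{for all }n\ge2, \tag{5}$$

$$\mathbb E\|\tilde p-\tilde q_\gamma\|\le\frac C{\log\gamma}+2\omega_{\tilde p}(\sqrt\gamma). \tag{6}$$

The right side of (6) tends to zero. Taking the $\tilde q_\gamma$ conditionally independent given $\tilde p$, we recover the denseness theorem of Trippa & Favaro.

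### 3.2. The optimal rate and its constant

Define

$$\Delta(n,\gamma)=\sup_{\tilde p\in\mathcal H}\ \inf_{\tilde q\in\mathcal C_\gamma}d_n(\tilde p,\tilde q).$$

Our lower bounds use the priors $\tilde p_{R,w}$, for $R\ge1$ and $0<w<1$, with Lévy density

$$Rs^{-1}e^{-s}+\frac{\log(1/w)}{Rs}\,\mathbb 1(e^R<s<e^{2R}). \tag{7}$$

For large $R$, the population consists of very many rare species with probability $w$, and essentially of one species otherwise. To imitate this, a member of $\mathcal C_\gamma$ must place its dominant jump in a logarithmic range of length about $\log\gamma$. It then cannot avoid occasionally producing a second jump of comparable size.

Two atoms whose weights have ratio $e^x$ both appear in a sample of size $n$ from them with probability

$$k_n(x)=1-\frac{1+e^{nx}}{(1+e^x)^n}.$$

For $n\ge2$ this kernel is even, positive, decreasing in $|x|$, and at most $ne^{-|x|}$. Define

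$$I_n(L)=\min_\nu\iint k_n(x-x')\,\nu(dx)\nu(dx'),\qquad c_n=2\sup_{L>0}L\,I_n(L),$$

where $\nu$ ranges over the probability measures on $[0,L]$. The minimum exists by weak compactness.

**Theorem 2.** *(i) For all $n\ge3$ and $\gamma\ge2$,*

$$\frac1{400}\min\Big\{1,\frac{\log n}{\log\gamma}\Big\}\le\Delta(n,\gamma)\le C\min\Big\{1,\frac{\log n}{\log\gamma}\Big\}.$$

*(ii) For every fixed $n\ge3$,*

$$\lim_{\gamma\to\infty}\Delta(n,\gamma)\log\gamma=c_n\in(0,\infty).$$

*(iii) We have $c_3=6$, and $c_n/\log n\to2$ as $n\to\infty$.*

Thus, for $n\ge3$ and $\varepsilon<1/400$, the smallest degree that guarantees accuracy $\varepsilon$ for all homogeneous NRMIs is $n^{\Theta(1/\varepsilon)}$. The restriction $n\ge3$ is needed, because a Dirichlet process can match any value of $\mathbb P(X_1=X_2)$ in $(0,1)$.

*Remark 1.* Theorem 2 concerns the worst case, and particular priors can be approximated faster. Suppose that, for some $a>0$, $\rho((s,\infty))=O(s^{-a})$ as $s\to\infty$ and $\rho((s,\infty))\ge a\log(1/s)$ for small $s$. This covers the normalized generalized Gamma processes. Discard the jumps above $\gamma^{1/4}$, multiply the others by $\gamma^{1/4}$, and apply proposition 1 with $\tau=\gamma^{1/4}$. For large $\gamma$ this gives $d_n\le n^2\gamma^{-1/4}+O(\gamma^{-a/8})$, with a constant depending on $\rho$.

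The next proposition shows that neither term of (6) can be removed. Let $W(\tilde p,\gamma)$ be the infimum of $\mathbb E\|\tilde p-\tilde q\|$ over all $\tilde q\in\mathcal C_\gamma$ and all couplings.

**Proposition 3.** *(i) For every $\gamma$, $\sup_{\tilde p\in\mathcal H}W(\tilde p,\gamma)\ge1/2$.*

*(ii) There are $\tilde p_\gamma\in\mathcal H$ such that, as $\gamma\to\infty$, $\omega_{\tilde p_\gamma}(\sqrt\gamma)\log\gamma\to0$ and $\liminf W(\tilde p_\gamma,\gamma)\log\gamma>0$.*

### 3.3. Predictive distributions and species sampling problems

Let $X^{(n+1,m)}=(X_{n+1},\dots,X_{n+m})$. Compare the two joint laws of $X^{(1,n+m)}$ with the law that draws $X^{(1,n)}$ under $\tilde p$ and continues under $\tilde q$. The triangle inequality gives

$$\mathbb E_{\tilde p}\big\|\mathbb P_{\tilde p}(X^{(n+1,m)}\in\cdot\mid X^{(1,n)})-\mathbb P_{\tilde q}(X^{(n+1,m)}\in\cdot\mid X^{(1,n)})\big\|\le2d_{n+m}(\tilde p,\tilde q). \tag{8}$$

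For $\tilde q=\tilde q_\gamma$ this is at most $C\log(n+m)/\log\gamma$. The bound applies to the predictive law of the number of new species and to discovery probabilities. It holds on average over samples from $\tilde p$, and is not asserted for each individual sample.

## 4. An exact sampling scheme with a cost bound

Theorem 2 calls for a sampler that remains usable at very large degrees. Let $\tilde q\in\mathcal C_\gamma$, with $\gamma\ge1$, and rescale so that $\tau=1$. Then

$$\Psi(u)=b_0\log(1+u)+\sum_{i=1}^\gamma b_i\{1-(1+u)^{-i}\},\qquad\kappa_m(u)=\sum_{i=0}^\gamma\frac{\beta_i\Gamma(i+m)}{(1+u)^{i+m}}. \tag{9}$$

Trippa & Favaro reduce predictive sampling to one draw of $U_n$, as follows. Given $U_n=u$, assign to $X_j^*$ the weight $n_j+i$ with probability proportional to $\beta_i\Gamma(i+n_j)(1+u)^{-i}$. For each $i\ge1$, add a Poisson$(b_i(1+u)^{-i})$ number of unobserved species of weight $i$. Then run the urn of Blackwell & MacQueen (1973) with these weights and the diffuse part $b_0\alpha_0$. Only the counts of the unobserved species need to be stored, since a label can be drawn when its species is first selected.

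Trippa & Favaro generate $U_n$ by coupling from the past and assess the running time by simulation. Markov chain updates are used by Barrios *et al.* (2013) and Favaro & Teh (2013), and Catalano & Del Sole (2025) use rejection for a latent variable in a hierarchical Gamma model. We use a table-based rejection method (see Devroye, 1986), with an envelope whose efficiency is bounded over all of $\mathcal C$ and all samples.

The conditional density of $\log U_n$ is proportional to

$$f(v)=e^{nv-\Psi(e^v)}\prod_{j=1}^k\kappa_{n_j}(e^v).$$

Put $B=n\gamma(\Lambda+1/b_0)$ and $v_i=i/\sqrt n$ for $i\in\mathbb Z$. Let $v_*$ be the smallest $v_i$ that is at least $3\log B$. Define

$$\bar f(v)=\begin{cases}f(-v_*)\,e^{n(v+v_*)/2},&v<-v_*,\\[2pt] \frac65\{f(v_i)+f(v_{i+1})\},&v\in[v_i,v_{i+1})\subset[-v_*,v_*),\\[2pt] f(v_*)\,e^{-b_0(v-v_*)/2},&v\ge v_*.\end{cases}$$

**Proposition 4.** *For every $\tilde q\in\mathcal C_\gamma$ and every sample, $f\le\bar f$ and $\int\bar f<7\int f$. Hence, after $O(\sqrt n\log B)$ evaluations of $f$, rejection from $\bar f$ generates $U_n$ exactly with fewer than seven proposals on average.*

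An evaluation of $f$ involves only the non-zero coefficients in (1), and the approximant can be chosen with few of them. In the next statement, an operation is a real arithmetic operation or comparison, an evaluation of $\exp$, $\log$ or $\Gamma$, or a draw from a uniform law, a Poisson law or $\alpha_0$.

**Proposition 5.** *Let $\tilde p\in\mathcal H$, $N\ge2$ and $0<\varepsilon<1$. There is $\tilde q\in\mathcal C$ with $d_N(\tilde p,\tilde q)\le\varepsilon$ and $O(\varepsilon^{-2}N\log N)$ non-zero coefficients. Given these coefficients, for any $n,m\ge1$ with $n+m\le N$ and any sample $X^{(1,n)}$, an exact predictive draw of $X^{(n+1,m)}$ under $\tilde q$ takes $O(\varepsilon^{-3}N^{5/2}\log^2N)$ operations on average. The implied constants are absolute.*

By (8), the law of this draw is on average within $2\varepsilon$ of the predictive law under $\tilde p$. The count does not include computing the coefficients from $\rho$.

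## References

Argiento, R., Bianchini, I. & Guglielmi, A. (2016). Posterior sampling from ε-approximation of normalized completely random measure mixtures. *Electron. J. Stat.* **10**, 3516–3547.

Barrios, E., Lijoi, A., Nieto-Barajas, L. E. & Prünster, I. (2013). Modeling with normalized random measure mixture models. *Statist. Sci.* **28**, 313–334.

Blackwell, D. & MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1**, 353–355.

Campbell, T., Huggins, J. H., How, J. P. & Broderick, T. (2019). Truncated random measures. *Bernoulli* **25**, 1256–1288.

Catalano, M. & Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.

Dalal, S. R. & Hall, W. J. (1983). Approximating priors by mixtures of natural conjugate priors. *J. Roy. Statist. Soc. Ser. B* **45**, 278–286.

Devroye, L. (1986). *Non-uniform random variate generation*. Springer, New York.

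Diaconis, P. & Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8**, 745–764.

Favaro, S. & Teh, Y. W. (2013). MCMC for normalized random measure mixture models. *Statist. Sci.* **28**, 335–359.

Feller, W. (1951). Diffusion processes in genetics. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 227–246.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Ferguson, T. S. & Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Ann. Math. Statist.* **43**, 1634–1643.

James, L. F., Lijoi, A. & Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76–97.

Kingman, J. F. C. (1967). Completely random measures. *Pacific J. Math.* **21**, 59–78.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge University Press, Cambridge.

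Lee, J., Miscouridou, X. & Caron, F. (2023). A unified construction for series representations and finite approximations of completely random measures. *Bernoulli* **29**. arXiv:1905.10733.

Nguyen, H. D. (2026). Approximation by mixtures of multivariate Erlang distributions. arXiv:2603.18506.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. & Broderick, T. (2024). Independent finite approximations for Bayesian nonparametric inference. *Bayesian Anal.* **19**. arXiv:2009.10780.

Regazzini, E., Lijoi, A. & Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560–585.

Trippa, L. & Favaro, S. (2012). A class of normalized random measures with an exact predictive sampling scheme. *Scand. J. Statist.* **39**, 444–460.

## Appendix

### Proof of proposition 1

By the marking theorem, (4) is a CRM of the form (1), with $b_0=1$ and $b_i=\int e^{-\tau s}(\tau s)^i/i!\,\rho(ds)$. In particular $\sum_{i\ge1}b_i\le\Psi(\tau)$.

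Let $\tilde q^*$ be defined like $\tilde q$, but without the indicators in (4). For $s\le s_*$,

$$\mathbb P\{\text{Poisson}(\tau s)>\gamma\}\le\Big(\frac{e\tau s}{\gamma+1}\Big)^{\gamma+1}\le e^{-\gamma}\min(1,s).$$

Hence $\mathbb P(\tilde q\ne\tilde q^*)\le Ye^{-\gamma}$. Also $\mathbb P(T<1)\le e^{1-\Psi(1)}\le e^{1-Y/2}$. It remains to compare $\tilde p$ and $\tilde q^*$ conditionally on $\tilde\mu$, when $T\ge1$.

The total $M=\sum_jN_j$ is Poisson$(\tau T)$. Given $M$, we may write $\sum_jN_j\delta_{Z_j}=\sum_{i\le M}\delta_{W_i}$, with $W_i$ i.i.d. from $\tilde p$. Given the $W_i$, the measure $\tilde q^*$ is a Dirichlet process with parameter $\alpha_0+\sum_i\delta_{W_i}$. Sample from it by the urn that starts with $M$ unit balls and a unit mass representing $\alpha_0$.

We use the collision argument of Diaconis & Freedman (1980). If the first $r$ draws select distinct initial balls, the next fails to select a further initial ball with probability $(2r+1)/(M+1+r)$. So the $n$ draws select distinct initial balls except with probability at most $n^2/(M+1)$. The selections are independent of the $W_i$, so on this event the sample is i.i.d. from $\tilde p$. Since $\mathbb E[(M+1)^{-1}\mid\tilde\mu]\le1/(\tau T)$, the first bound follows.

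Given $\tilde\mu$, the variable $S'_j$ has mean $S_j$ and variance $2S_j/\tau$. Thus

$$\mathbb E\big[|S_j'-S_j|\,\big|\,\tilde\mu\big]\le2\min\{S_j,\sqrt{S_j/\tau}\}.$$

Moreover $\mathbb E\tilde\mu_0(\mathbb X)=1/\tau$. Summing, dividing by $T\ge1$ and using (2) gives the second bound. ∎

### Proof of proposition 2

*The contracted scale.* We use the covering argument behind the one-dimensional Hardy–Littlewood inequality. A compact subset of $O$ is covered by finitely many intervals with $\xi(I)<\zeta(I)$, and in a minimal such cover no point lies in three intervals. Hence $\xi(O)\le2\zeta(O)$, and

$$\xi'((0,y_1))\le\xi(O)+\zeta(O^c)\le2\ell .$$

So $\ell\le x'\le3\ell$ on $(0,y_1)$, and $\min(1,e^{x'})=\min(1,e^x)$ everywhere. This proves the assertions about $\rho'$.

If the closure of an open interval $I$ contains a point of $(0,\infty)\setminus O$, then $\xi(I)\ge\zeta(I)$. Otherwise a slight enlargement of $I$ would put that point in $O$. Apply this to the components of an open set containing a Borel set $A\subset O^c$. Outer regularity gives $\xi(A)\ge\zeta(A)$. Consequently $\xi'\le\xi$ everywhere, $\xi'=\xi$ on $O$, and $\xi'\ge\zeta$ on $O^c$.

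Let $J$ be an open interval not contained in $O$. Each component of $J\cap O$ has an endpoint in $J\setminus O$, so $\xi(J\cap O)\ge\zeta(J\cap O)$. We conclude that every open interval $J$ satisfies

$$\xi'(J)=\xi(J)\qquad\text{or}\qquad\xi(J)\ge\xi'(J)\ge\zeta(J). \tag{10}$$

*The error.* Let $w_j=e^{-\xi((V_1,V_j))}$ and $w'_j=e^{-\xi'((V_1,V_j))}$ be the jumps relative to the largest one. By (2), the distance between the two normalized measures is at most $\sum_{j\ge2}(w'_j-w_j)$. With $t_j=e^{-V_j/2}$, (10) gives

$$0\le w_j'-w_j\le e^{-\ell(t_1-t_j)}.$$

The variable $t_1$ has density $2t$ on $(0,1)$. Given $t_1$, the other $t_j$ form a Poisson process with intensity $2\,dt/t$ on $(0,t_1)$. As $z\mapsto\min(1,nz)$ is subadditive and concave, we may treat three sets of indices separately.

The indices $j\geq2$ with $t_j>t_1/2$ contribute at most

$$\int_0^12t\cdot\frac4t\,dt\int_0^\infty\min(1,ne^{-\ell r})\,dr=\frac{8(1+\log n)}\ell .$$

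The indices with $t_j\le t_1/2$ and $V_j<\ell$ have conditional expected number at most $\ell$. By Jensen's inequality they contribute at most

$$\int_0^12t\min(1,n\ell e^{-\ell t/2})\,dt\le\frac{8\{1+\log(n\ell)\}^2}{\ell^2}.$$

Finally, $\int\min(1,e^{x(y)})\,dy=\ell$ implies $x(\ell)<0$, and so $y_1<\ell$. If $V_j\ge\ell$ and $w_j'\ne w_j$, then $V_1<y_1$, whence $w_j'\le e^{-\ell}e^{x(V_j)}$. These indices contribute at most $n\ell e^{-\ell}$.

If $\log n\le\ell/2$, the three contributions and the initial error $1/\ell$ sum to at most $C(1+\log n)/\ell$. Otherwise the claim is trivial. ∎

### Proof of theorem 1

Put $\ell=(\log\gamma)/8$. If $\ell<2$, any member of $\mathcal C_\gamma$ will do for large $C$. Otherwise apply proposition 2, and then apply proposition 1 to $\tilde p'$ with $s_*=e^{3\ell}$ and $\tau=e^{4\ell}=\sqrt\gamma$. We have $\gamma\ge e^2\tau s_*$ and $\delta\le C/\ell$.

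If $\log n\le\ell$, then $n^2/\tau\le e^{-2\ell}$ and (5) follows. If $\log n>\ell$, then (5) is trivial. The map $z\mapsto\min\{z,\sqrt{z/\tau}\}$ is 1-Lipschitz, so $\omega_{\tilde p'}(\tau)\le\omega_{\tilde p}(\tau)+2\mathbb E\|\tilde p-\tilde p'\|$. This gives (6). ∎

### Proof of theorem 2

The upper bound in (i) follows from theorem 1.

**Step 1: the constants $c_n$.** The uniform distribution gives $LI_n(L)\le\int k_n$, and monotonicity gives $I_n(L)\ge k_n(L)$. So $0<c_n<\infty$.

If a probability measure on $[0,L_1+L_2]$ gives mass $a$ to $[0,L_1]$, its energy is at least

$$a^2I_n(L_1)+(1-a)^2I_n(L_2)\ge\{I_n(L_1)^{-1}+I_n(L_2)^{-1}\}^{-1}.$$

Thus $1/I_n$ is subadditive. It is also non-decreasing, so Fekete's lemma gives

$$\lim_{L\to\infty}LI_n(L)=c_n/2. \tag{11}$$

The kernel $k_3$ is three times the logistic density. Its Fourier transform $3\pi t/\sinh(\pi t)$ is positive, so the energy is a positive semidefinite quadratic form. The Cauchy–Schwarz inequality for $\nu$ and Lebesgue measure on $[-a,L+a]$ gives

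$$\Big(\int_{-a}^ak_3\Big)^2\le3(L+2a)I_3(L).$$

Letting $L\to\infty$ and then $a\to\infty$ yields $c_3\ge6$. Also $c_3\le2\int k_3=6$.

For $L=\log n-\log\log n$ we have $k_n(L)\to1$ as $n\to\infty$, so $c_n\ge(2-o(1))\log n$. Conversely, put $D=\log n+\log\log n$ and take $\nu$ uniform on the multiples of $D$ in $[0,L]$. For every $L$ this gives

$$LI_n(L)\le D\Big(1+2n\sum_{j\ge1}e^{-jD}\Big)=(1+o(1))\log n .$$

This proves (iii).

**Step 2: a limiting partition law.** Let $Q_w$ give probability $w$ to the partition into singletons and $1-w$ to the partition with one subset.

With probability $w$, the second term of (7) produces no jump. Then $\tilde p_{R,w}$ is a Dirichlet process with mass $R$, and a tie has probability at most $n^2/R$. On the complementary event, divide the sum of all other jumps by the largest jump from the second term. The expectation of this ratio over that event is at most

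$$Re^{-R}+\frac{\log^2w}{2R^2}\int_R^{2R}\!\!\int_R^{2R}e^{-|x-x'|}\,dx\,dx'\le Re^{-R}+\frac{\log^2w}R .$$

So, for fixed $n$ and $w$, the partition law of $\tilde p_{R,w}$ is within $O(1/R)$ of $Q_w$. Write $\varepsilon(\tilde q)$ for the distance between the partition law of $\tilde q$ and $Q_w$. Letting $R\to\infty$ gives

$$\Delta(n,\gamma)\ge\inf_{\tilde q\in\mathcal C_\gamma}\varepsilon(\tilde q). \tag{12}$$

**Step 3: locating the dominant jump.** Let $\tilde q\in\mathcal C_\gamma$ have $\tau=1$, Lévy measure $\rho$ and total mass $T$. Suppose that $\varepsilon=\varepsilon(\tilde q)\le w/2$. Put

$$h(s)=\mathbb E\Big(\frac s{s+T}\Big)^n,\qquad\varphi(s)\,ds=h(s)\rho(ds),\qquad\nu(ds)=\sqrt{h(s)}\,\rho(ds).$$

The Mecke formula (Last & Penrose, 2017, chapter 4) gives $\int_A\varphi=\mathbb E\sum_{S_j\in A}(S_j/T)^n$. In particular $\int\varphi=\mathbb P(K_n=1)\ge1-w-\varepsilon$. Its two-point version gives

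$$\mathbb P(K_n=2)=\frac12\iint k_n\big(\log(s/t)\big)\,h(s+t)\,\rho(ds)\rho(dt).$$

Since $h$ is increasing, $h(s+t)\ge\sqrt{h(s)h(t)}$. Since $n\ge3$, we have $Q_w(K_n=2)=0$. Therefore

$$\varepsilon\ge\frac12\iint k_n\big(\log(s/t)\big)\,\nu(ds)\nu(dt). \tag{13}$$

Put $r=n+\gamma$. We show that $\varphi$ has little mass outside $[1,4r]$.

The function $\varphi(s)e^ss^{-r}=\mathbb E(s+T)^{-n}\sum_i\beta_is^{i-1-\gamma}$ is decreasing. For $s\ge2r$ this gives $\varphi(s+2r)\le2^re^{-2r}\varphi(s)\le e^{-r}\varphi(s)$. Hence $\int_{4r}^\infty\varphi\le e^{-r}$.

In (9), the square of the $i$th term of $\kappa_1$ is at most $b_i$ times the $i$th term of $\kappa_2$. By Cauchy–Schwarz, $\kappa_1^2\le\Lambda\kappa_2$. Then (3) gives $\mathbb P(K_3=3)\le\Lambda\,\mathbb P(K_3=2)/3$. As $\mathbb P(K_3=3)\ge w/2$ and $\mathbb P(K_3=2)\le\varepsilon$, we obtain $1/\Lambda\le2\varepsilon/(3w)$. Also, (9) gives $\Psi(u)\ge\Lambda u/2$ for $u\le1$. Using $\min(1,1/T)\le2\int_0^1e^{-uT}du$, we get

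$$\int_0^1\varphi\le\mathbb E\min(1,1/T)\le2\int_0^1e^{-\Psi(u)}du\le\frac4\Lambda\le\frac{8\varepsilon}{3w}.$$

Combining these estimates, and using $h\le1$ and (13), we have

$$\nu([1,4r])\ge\int_1^{4r}\varphi\ge1-w-\frac{4\varepsilon}w-e^{-r},\qquad\varepsilon\ge\frac12I_n(\log4r)\,\nu([1,4r])^2. \tag{14}$$

**Step 4: the lower bound in (i).** Take $w=1/2$. We may assume $\varepsilon\le1/40$, and then (14) gives $\nu([1,4r])\ge1/4$.

Split $[0,\log4r]$ into at most $3\log(n\gamma)/\log n$ intervals of length at most $\log n$. This is possible because $4r\le(n\gamma)^2$. For $n\ge3$ we have $k_n(\log n)\ge1/2$. Keeping only pairs in the same interval and applying Cauchy–Schwarz gives $I_n(\log4r)\ge\log n/\{6\log(n\gamma)\}$. Hence

$$\varepsilon\ge\frac{\log n}{192\log(n\gamma)}\ge\frac1{400}\min\Big\{1,\frac{\log n}{\log\gamma}\Big\}.$$

Together with (12), this completes (i).

**Step 5: the lower bound in (ii).** Fix $n$ and $w$. By (12), choose $\tilde q\in\mathcal C_\gamma$ with $\varepsilon\le\Delta(n,\gamma)+1/\gamma$. Then $\varepsilon\to0$ as $\gamma\to\infty$, so step 3 applies for large $\gamma$.

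Fix $M>1$. By (13), for every $s>0$,

$$\int_s^{Ms}\varphi\le\nu([s,Ms])\le\eta:=\sqrt{2\varepsilon/k_n(\log M)}.$$

Also $\int_{Ms}^\infty\varphi\le\mathbb P(T>Ms)$. For $s\in[1,4r]$ put $F(s)=\int_s^{4r}\varphi$, and let $a=1+\eta+1/M$. Then

$$h(s)\le\mathbb P(T\le Ms)+1/M\le a-F(s).$$

It follows that

$$\nu([1,4r])=\int_1^{4r}\frac{\varphi}{\sqrt h}\ge\int_1^{4r}\frac{-F'(s)}{\sqrt{a-F(s)}}\,ds=2\big\{\sqrt a-\sqrt{a-F(1)}\big\}.$$

By (14), $\liminf F(1)\ge1-w$. Letting $\gamma\to\infty$ and then $M\to\infty$ gives $\liminf\nu([1,4r])\ge2(1-\sqrt w)$. Now (11) and (14) yield

$$\liminf_{\gamma\to\infty}\Delta(n,\gamma)\log\gamma\ge c_n(1-\sqrt w)^2 .$$

Let $w\downarrow0$.

**Step 6: the upper bound in (ii).** The idea is that the probability of two comparable jumps is quadratic in the intensity. A few intensified pieces of the Lévy measure can therefore reproduce the pairs generated by many sparse pieces. The remaining mass is then arranged with minimal energy.

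Fix $n$, let $\ell\to\infty$, and put $G=\log^2\ell$ and $D=\ell^{1/5}$. All $o$ and $O$ terms below are uniform in $\tilde p\in\mathcal H$. At a cost $\ell^{-2}$, remove an upper tail of $\rho$ so that its support is bounded. Rescale so that $Y(\rho)=G$. Let $\lambda$ be the image of $\rho$ under the logarithm, so that $\lambda([0,\infty))\le G$.

*(a) Blocks and groups.* For $z_0\in[G,G+D)$ and $i\geq0$, put $z_i=z_0+iD$ and $m_i=\lambda([z_i-G,z_i+G])$. The average of $\sum_im_i$ over $z_0$ is at most $2G^2/D$. Fix $z_0$ for which the sum satisfies this bound.

Call $z_i$ a *cut* if $m_i\le\ell^{-9/10}$. At most $2G^2\ell^{7/10}$ of the $z_i$ are not cuts, and

$$\sum_{\text{cuts}}m_i^2\le2G^2\ell^{-11/10}=o(1/\ell). \tag{15}$$

The cuts divide the line into a bottom block $(-\infty,z]$ and bounded blocks of the form $(z,z']$. Ignore those above the support of $\lambda$. Call a bounded block *light* if it has length $D$ and mass at most $\ell^{-7/10}$, and *heavy* otherwise. There are $O(G^2\ell^{7/10})$ heavy blocks. A bounded block containing $j$ non-cuts has length $(j+1)D$. Hence the total length of the heavy blocks is $O(G^2\ell^{9/10})=o(\ell)$. The right endpoint of the bottom block satisfies the same bound.

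Split each maximal run of light blocks into consecutive *groups* of mass at most $2\ell^{-7/10}$, all but the last having mass at least $\ell^{-7/10}$. There are $O(G^2\ell^{7/10})$ groups. Discard blocks and groups of mass zero.

*(b) Separating the blocks.* Consider a finite list of measures on the line. The first is $\lambda$ restricted to the bottom block, and the others are finite. Generate independent Poisson processes with these intensities. Keep only the last non-empty one, and sample $n$ times from its points with weights proportional to $e^x$. Call the law of the resulting partition the *law of the list*. It is unchanged if the members of the list are translated separately.

Let the original list consist of the restrictions of $\lambda$ to the blocks, in increasing order. By (15), except with probability $o(1/\ell)$, no window $[z_i-G,z_i+G]$ around a cut contains two points. On this event, if the largest point $x$ lies above the bottom block, then $x>G$ and every point $x'$ in a lower block satisfies $x-x'\ge G$. Hence

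$$e^{x'-x}\le e^{-G}\min(1,e^{x'}). \tag{16}$$

The sum of the right side over all points has mean $Ge^{-G}=o(1/\ell)$. By (2), the law of the original list is within $o(1/\ell)$ of the partition law of $\tilde p$.

*(c) Replacing a group.* Let $\sigma$ range over the $d=2^{n-1}-1$ partitions into two subsets. Let $\pi_{x,x'}$ be the partition law of a sample from two atoms with weights proportional to $e^x$ and $e^{x'}$. For a finite measure $\chi$, define $\mathbf v(\chi)\in[0,\infty)^d$ by

$$\mathbf v_\sigma(\chi)=\frac12\iint\pi_{x,x'}(\sigma)\,\chi(dx)\chi(dx').$$

Then $\mathbf v(t\chi)=t^2\mathbf v(\chi)$, and the sum of the coordinates is $|\mathbf v(\chi)|=\frac12\iint k_n(x-x')\chi(dx)\chi(dx')$.

Consider a group of mass $m$, with $\lambda$-mass $y$ above it. Let $\chi_1,\dots,\chi_J$ be the restrictions of $\lambda$ to its blocks. The set

$$\Big\{a\in[0,\infty)^J:\ \sum_ia_i\mathbf v(\chi_i)=\sum_i\mathbf v(\chi_i)\Big\}$$

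contains $(1,\dots,1)$. It is a compact polytope, since each $\mathbf v(\chi_i)$ is non-negative and non-zero. The concave function $\sum_i\sqrt{a_i}\,\chi_i(\mathbb R)$ attains its minimum at a vertex, and this minimum is at most $m$. As in Carathéodory's theorem, a vertex has at most $d$ non-zero coordinates.

In the list, replace the group by the at most $d$ non-zero measures $\sqrt{a_i}\,\chi_i$ given by this vertex, together with one further measure $\chi^*$ that restores the total mass $m$. Take $\chi^*$ proportional to a minimizer for $I_n(L)$, where $L=\frac12\ell me^{-y/2}$. By the definition of $c_n$,

$$|\mathbf v(\chi^*)|\le\frac{c_nm^2}{4L}=\frac{c_n}{2\ell}\,me^{y/2}.$$

The intervals $(y,y+m)$ of different groups are disjoint and have length at most $2\ell^{-7/10}$. Comparison with $\int_0^\infty e^{-y/2}dy$ gives

$$\sum_{\text{groups}}me^{-y/2}\le2+o(1). \tag{17}$$

*(d) Comparing the lists.* Call the bottom block, each heavy block and each group a *unit*. Every unit has the same mass in the two lists. So the last non-empty unit and its number of points have the same joint law under both. The conditional partition laws agree if that unit is not a group, or if it has only one point.

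A given group has three or more points with probability at most $m^3$. The probability that it is the last non-empty unit, has exactly two points, and yields $\sigma$ is $e^{-y-m}\sum_\chi\mathbf v_\sigma(\chi)$, where $\chi$ runs over its members. Every other two-point outcome yields the partition with one subset. The replacement increases $\sum_\chi\mathbf v(\chi)$ by exactly $\mathbf v(\chi^*)$. Hence, by (17), the laws of the two lists differ by at most

$$\sum_{\text{groups}}\big\{e^{-y}|\mathbf v(\chi^*)|+m^3\big\}\le\frac{c_n+o(1)}\ell+4G\ell^{-7/5}=\frac{c_n+o(1)}\ell .$$

*(e) Returning to an NRMI.* Leave the bottom block in place. Translate the other members of the new list so that they lie above it, in order, with gaps of length $G$. Let $\rho'$ be the image of the sum of all the members under the exponential map.

Mass has only been rearranged within the positive half-line, so $Y(\rho')=G$. The gaps ensure (16), so the partition law for $\rho'$ is within $o(1/\ell)$ of the law of the new list. By (17), the measures $\chi^*$ occupy total length at most $(1+o(1))\ell$. The other translated members and the gaps occupy $O(G^2\ell^{9/10})=o(\ell)$. Thus $\rho'$ is concentrated on $(0,e^{(1+o(1))\ell}]$, and its NRMI is within $(c_n+o(1))/\ell$ of $\tilde p$ in $d_n$.

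Finally, fix $\theta\in(0,1)$ and put $\ell=\theta\log\gamma$. For large $\gamma$, proposition 1 applies to $\rho'$ with $\tau=e^G$. It adds an error $e^{1-G/2}+Ge^{-\gamma}+n^2e^{-G}=o(1/\ell)$. Therefore $\limsup\Delta(n,\gamma)\log\gamma\le c_n/\theta$. Let $\theta\uparrow1$. ∎

### Proof of proposition 3

(i) Fix $\gamma$, let $R\to\infty$, and couple $\tilde p_{R,1/2}$ with any $\tilde q_R\in\mathcal C_\gamma$. By step 2 above, the largest weight of $\tilde p_{R,1/2}$ converges in law to a fair Bernoulli variable. Passing to a subsequence, we may assume that the parameter $\Lambda$ of $\tilde q_R$ either diverges or stays bounded.

If $\Lambda\to\infty$, then $b_0+H(\mathbb X)\to\infty$ in probability. Under $\tilde q_R$,

$$\mathbb P(X_1=X_2\mid H)\le\frac{\gamma+1}{b_0+H(\mathbb X)+1}.$$

So the largest weight of $\tilde q_R$ tends to zero in probability. The distance then tends to one on the event, of probability $1/2$, on which the largest weight of $\tilde p_{R,1/2}$ tends to one.

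If $\Lambda$ is bounded, $\tilde q_R$ is a convex combination of a Dirichlet process with bounded mass and a Poisson number, with bounded mean, of point masses. Its mass outside its $j$ largest atoms therefore tends to zero in probability as $j\to\infty$, uniformly in $R$. The distance then tends to one on the event, of probability $1/2$, on which the largest weight of $\tilde p_{R,1/2}$ tends to zero.

In both cases $\liminf\mathbb E\|\tilde p_{R,1/2}-\tilde q_R\|\ge1/2$.

(ii) Take $\tilde p_\gamma=\tilde p_{R,1/2}$ with $R=1+\log^2\gamma$. By (2) and steps 2 and 4 with $n=3$, for large $\gamma$,

$$3W(\tilde p_\gamma,\gamma)\ge\frac{\log3}{400\log\gamma}-O(1/R).$$

The sum of the square roots of the weights of a Dirichlet process with mass $R$ has mean $R\int_0^1z^{-1/2}(1-z)^{R-1}dz\le2R$. The second term of (7) adds $\log2$ jumps on average and can only reduce the other weights. Hence $\omega_{\tilde p_\gamma}(\sqrt\gamma)\le\gamma^{-1/4}(2R+\log2)$. ∎

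### Proof of proposition 4

Let $Z=\int f$ and $g(x)=\exp(nx-e^x)/\Gamma(n)$. Since $\log U_n=\log G_n-\log T$,

$$f(v)=Z\,\mathbb E\big[g(v+\log T)\mid X^{(1,n)}\big]. \tag{18}$$

*The central part.* The density $g$ is unimodal with mode $\log n$. For $|t|\le1/(2\sqrt n)$,

$$\frac{g(\log n)}{g(\log n+t)}=e^{n(e^t-1-t)}\le e^{\sqrt e-3/2}<\frac65 .$$

So on any interval of length $n^{-1/2}$, $g$ is at most $6/5$ times the sum of its values at the endpoints. By (18), $f\le\bar f$ on $[-v_*,v_*)$.

Stirling's inequality gives $\max g\le\sqrt{n/(2\pi)}$. By unimodality, for every $x$,

$$n^{-1/2}\sum_ig(x+v_i)\le1+n^{-1/2}\max g<\frac75 .$$

By (18) again, the central part of $\bar f$ has mass at most $\frac{12}5\cdot\frac75Z<4Z$.

*The tails.* Put $u=e^v$, $z=1/(1+u)$ and $A=\Lambda+1/b_0\ge2$, so that $B=n\gamma A$. Let $\iota_m\in[0,\gamma]$ be the mean of $i$ under weights proportional to $\beta_i\Gamma(i+m)z^i$. By (9),

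$$(\log f)'(v)=n-uz\Big(b_0+n+\sum_{i\ge1}ib_iz^i+\sum_{j=1}^k\iota_{n_j}\Big). \tag{19}$$

The bracket is at most $\gamma(\Lambda+2n)\le2B$. For $v\le-v_*$ we have $u\le B^{-3}$, and so $(\log f)'\in[n/2,n]$.

For $v\ge v_*$ we have $z\le B^{-3}\le1/(n+1)$. For $i\ge1$,

$$\frac{\Gamma(i+m)}{\Gamma(i)\Gamma(m)}\le m(m+1)^{i-1}.$$

Comparing each weight with the one for $i=0$ gives $\iota_m\le\gamma m\Lambda z/b_0$ for $m\le n$. In (19), $uz=1-z$, and $(\log f)'+b_0$ is the difference of two non-negative terms, each at most $\gamma\Lambda(1+n/b_0)z$. Since $\Lambda/b_0\le A^2/4$ and $1+n/b_0\le2nA$,

$$|(\log f)'+b_0|\le\tfrac12b_0\,n\gamma A^3z\le\tfrac12b_0 .$$

These slope bounds show that $f\le\bar f$ on both tails, and that on each tail $\int\bar f\le3\int f$. Hence $\int\bar f<7Z$. ∎

### Proof of proposition 5

Choose $\gamma$ with $16\le\log\gamma=O(\varepsilon^{-1}\log N)$ such that the right side of (5), for $n=N$, is at most $\varepsilon/2$. The approximant constructed for theorem 1 has $b_0=1$ and $\Lambda\le1+\tau Y\le1+\sqrt\gamma\log\gamma$.

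Put $\eta=\varepsilon/(2N)$. In (4), round each $N_j\in[1,\gamma]$ down to the set $\{\lceil(1+\eta)^i\rceil:i\ge0\}$. This reduces $N_j$ by a fraction at most $\eta$. Write $S_j'$ as a sum of $N_j$ exponential variables and drop the surplus ones. Given the counts, all these exponential variables are i.i.d., so the expected fraction of the total mass removed is at most $\eta$. By (2), the resulting prior $\tilde q$ satisfies $d_N(\tilde p,\tilde q)\le\varepsilon/2+N\eta=\varepsilon$.

By the marking theorem, $\tilde q\in\mathcal C_\gamma$, with the same $b_0$ and $\Lambda$. Its number of non-zero coefficients is

$$s\le2+\frac{\log\gamma}{\log(1+\eta)}=O(\varepsilon^{-2}N\log N).$$

For $n\le N$ we have $\log B=O(\varepsilon^{-1}\log N)$. An evaluation of $f$ takes $O(Ns)$ operations, so by proposition 4 a draw of $U_n$ takes $O(N^{3/2}s\log B)$ operations on average. Initializing and running the urn takes $O(N(s+N))$ more. The stated bound follows. ∎
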